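\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\acg}{\mathrm{acg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\NP}{\ensuremath{\mathbf{NP}}}
\newcommand{\krwc}{$k$-\textsc{arw}-\textsc{Centrality}}

\title{Absorbing random-walk centrality:\\ Tight bounds on approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well absorbing random-walk centrality can be approximated.
The input is a graph with $n$ nodes and $m$ edges, a set of query nodes,
and a restart probability $\alpha$. The task is to choose $k$ nodes that
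a random walk from the query nodes reaches in the least expected time.
Mavroforakis, Mathioudakis and Gionis proved that this problem is \NP-hard,
and stated a $1-1/e$ guarantee for a shifted objective, the \emph{gain}.

\smallskip
We show that approximating the expected time within $n^{1-\epsilon}$ is
\NP-hard, even on unweighted undirected graphs. Under the Unique Games
Conjecture, a proof of which was recently announced, the factor rises to
$n^{2-\epsilon}$, and hence to $m^{1-\epsilon}$, for walks without restarts.
For every sufficiently small constant $\alpha$ it is $(1/\alpha)^{1-\epsilon}$.
These bounds persist when the budget is multiplied by any constant.
Their exponents are optimal, as we give an
$\mathcal{O}(\min\{m,1/\alpha\})$-approximation. For the gain, we improve
$1-1/e$ to $1-1/e+\sqrt{\alpha}/15$ for every fixed $\alpha>0$.
\end{abstract}

\section{Introduction}

Many graph-mining tasks ask for a small group of nodes that is easy to reach
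from a given part of a graph. When ease is measured by shortest paths in an
undirected graph, this is the $k$-median problem, which has constant-factor
approximations~\cite{arya}. Random walks give a measure that takes all paths
into account.

Mavroforakis, Mathioudakis and Gionis~\cite{mmg} formalized the random-walk
version as the \krwc\ problem. A walk starts at a random query node, restarts
with probability $\alpha$ at each step, and stops on reaching one of $k$
chosen nodes. The objective is its expected length. Their main theorem is
that minimizing this objective is \NP-hard. They also show that it is
supermodular, and use this to analyze a greedy algorithm in terms of the
\emph{gain}, the time saved relative to the best single node.

Neither result tells us how close to the optimal time an algorithm can get.
The hardness proof separates two values that differ by $2/n^2$, so it is
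compatible with an approximation scheme. A guarantee on the gain is compatible
with a walk that is far longer than the optimal one.

Our results are the following, for any constant $\epsilon>0$.
\begin{itemize}
\item \emph{Hardness} (Theorem~\ref{thm:hard}). Without restarts, it is
\NP-hard to approximate the objective within $n^{1-\epsilon}$. Under the
Unique Games Conjecture (UGC) the factor becomes $n^{2-\epsilon}$, and it is
$(1/\alpha)^{1-\epsilon}$ for every small enough constant $\alpha$. The last
two bounds also apply to algorithms that use $\beta k$ nodes, for any
constant~$\beta$.
\item \emph{A matching algorithm} (Theorem~\ref{thm:alg}). The objective can
be approximated within $\mathcal{O}(\min\{m,1/\alpha\})$.
\item \emph{A better guarantee for the gain} (Theorem~\ref{thm:gain}). For
every fixed $\alpha>0$, a randomized algorithm attains a fraction
$1-1/e+\sqrt\alpha/15$ of the optimal gain.
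\end{itemize}
A proof of the UGC appears in a recent preprint~\cite{ugt}. Given that result,
all our lower bounds are unconditional \NP-hardness statements. We
mark the statements that depend on it.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:def}
defines the problem. Section~\ref{sec:walks} records a formula for walks with
restarts. The lower bounds are in Section~\ref{sec:hard} and the algorithms in
Section~\ref{sec:alg}. Section~\ref{sec:concl} concludes. Two proofs are
deferred to the Appendix.

\section{Related work}
\label{sec:related}

Several papers select a set of nodes with small hitting time. Li et
al.~\cite{li} consider walks of bounded length. Hunt~\cite{hunt} and Clark et
al.~\cite{clark} analyze greedy methods through supermodularity. Xia et
al.~\cite{xia} start the walk from the stationary distribution, prove
\NP-hardness, and give fast greedy algorithms with guarantee close to
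$1-\frac{k}{k-1}\frac1e$. As in~\cite{mmg}, these guarantees concern a decrease
of the hitting time. We know of no earlier inapproximability result for
\krwc, and of no guarantee above $1-1/e$ for its gain.

Johnson and Gutfraind~\cite{jg} prove \NP-hardness for the related problem of
intercepting a Markov chain with the largest probability. For shortest-path
closeness, Angriman et al.~\cite{angriman} use $k$-median algorithms on
undirected graphs, as we do in Theorem~\ref{thm:alg}, and prove polynomial
hardness on directed graphs.

Our lower bounds build on \emph{shortest-path interdiction}, where one deletes
$k$ nodes to maximize the distance between two terminals. Khachiyan et
al.~\cite{khachiyan} proved hardness within factors below two, and
Proposition~\ref{prop:vc} is a version of their result. Lee~\cite{lee} proved
hardness within every constant under the UGC, extending techniques of
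Svensson~\cite{svensson} and Guruswami and Lee~\cite{gl}. We use Lee's
cyclic-shift test and his layering of short and long edges, together with the
treatment of orderings by Guruswami, Manokaran and Raghavendra~\cite{gmr}.
We add two things. First, we turn a ratio of distances into an \emph{exponent}
of the absorption time. Second, we show that the surviving short paths have
\emph{constant probability} under a random walk. Their mere existence would
give nothing for constant~$\alpha$.

Our algorithm for the gain uses the coverage relaxation and pipage rounding of
Ageev and Sviridenko~\cite{as}. The new step is an inequality showing that
restarts reduce the rounding loss.

\section{Problem definition}
\label{sec:def}

Let $G=(V,E)$ be a connected, simple, unweighted, undirected graph with $n$
nodes and $m$ edges. We are given query nodes $Q\subseteq V$, a distribution
$\s$ on $Q$, and a rational $\alpha\in[0,1)$. The walk starts at a node drawn
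from $\s$. In each step it jumps to a fresh sample from $\s$ with probability
$\alpha$, and otherwise moves to a uniformly random neighbor. For nonempty
$C\subseteq V$, let $\ac(C)$ be the expected number of steps until the walk is
in $C$. A walk that starts in $C$ takes zero steps.

\begin{problem}[\krwc~\cite{mmg}]
Given $G$, $Q$, $\s$, $\alpha$, candidates $D\subseteq V$ and an integer
$1\le k\le|D|$, find $C\subseteq D$ with $|C|=k$ that minimizes $\ac(C)$.
\end{problem}

We write $\OPT$ for the minimum. Adding nodes never increases $\ac$, so sets
of fewer than $k$ nodes may be allowed. The \emph{gain} of $C$ is
\[
\acg(C)=\min_{v\in D}\ac(\{v\})-\ac(C).
\]

A \emph{unique game} is a bipartite multigraph in which every edge $(u,v)$
carries a permutation $\pi$ of $[R]$. A labeling $\sigma$ of the vertices by
$[R]$ satisfies the edge if $\pi(\sigma(v))=\sigma(u)$. The \emph{value} of the
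game is the largest fraction of edges satisfied by a labeling. The
UGC~\cite{khot} states that for every $\zeta>0$ there is an $R$ for which it is
\NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.
One may assume that all left vertices $u$ have the same degree~\cite{kr}.

\section{Absorbing random walks}
\label{sec:walks}

Let $\tau_C$ be the hitting time of $C$ for the walk \emph{without} restarts,
started from $\s$. Put $\theta=1-\alpha$. Let $\Gamma$ be the step of the first
restart, an independent variable with $\Pr[\Gamma>t]=\theta^t$. Define
\[
p(C)=\Pr[\tau_C<\Gamma],\qquad g(C)=\E\min\{\tau_C,\Gamma\}.
\]

\begin{proposition}
\label{prop:renewal}
For every nonempty $C$:
(i)~$1/p(C)=1+\alpha\,\ac(C)$;
(ii)~$\ac(C)\ge g(C)$;
(iii)~if $\alpha\,\E\tau_C\le\frac12$, then $\ac(C)\le2\,\E\tau_C$.
\end{proposition}
\begin{IEEEproof}
The process begins afresh at a restart, so $\ac=g+(1-p)\ac$, that is,
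$\ac=g/p$. Moreover,
\[
\alpha g=\alpha\,\E\sum_{t<\tau_C}\theta^t=1-\E\,\theta^{\tau_C}=1-p .
\]
All three claims follow, using $g\le\E\tau_C$ for the last.
\end{IEEEproof}

\section{Problem characterization}
\label{sec:hard}

We first reduce an interdiction problem to \krwc, and then give two families
of hard instances for it.

\begin{definition}
A \emph{toll network} is a simple undirected graph $H$ without isolated
vertices, with three disjoint sets of vertices called \emph{sources},
\emph{targets} and \emph{tolls}. Let $X\subseteq V(H)$.
\begin{itemize}
\item $X$ is \emph{$b$-blocking} if every path from a source to a target in
$H-X$ contains at least $b$ tolls.
\item $X$ is \emph{$(a,\ell,\gamma)$-leaky} if, with probability at least
$\gamma$, the simple random walk on $H$ from a uniform source reaches a target
within $\ell$ steps, having made no visit to $X$ and at most $a$ visits to tolls.
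\end{itemize}
\end{definition}

\subsection{From tolls to absorption times}

\begin{proposition}
\label{prop:main}
Given a toll network $H$ on $N$ vertices and integers $b\ge2$, $\omega\ge5$,
one can build, in time polynomial in $N$ and $\omega$, a graph $G$ on at most
$4N^2\omega$ nodes and a query set $Q$ with the following properties. They hold
for uniform $\s$ and every $\alpha\in[0,\omega^{-2}]$.
\begin{enumerate}
\item If $H$ has a $b$-blocking set of size $k_0$, then some set $C$ of
$k_0+1$ nodes has $\ac(C)\le24$.
\item If all sets of at most $k_1$ vertices of $H$ are $(a,\ell,\gamma)$-leaky,
then every set $C$ of at most $k_1$ nodes has
\[
\ac(C)\ge\frac{\gamma\,\omega^{2-2a/b}}{20\cdot4^\ell\,2^a}.
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $\Lambda=\lceil\omega^{2/b}\rceil\le\omega$, and let $d_v$ be the degree of
$v$ in $H$. Add a \emph{hub} $z$ to $H$. Join each $v\in V(H)$ to $z$ by $2d_v$
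new paths of length two, or by $2\Lambda d_v$ such paths if $v$ is a toll. At
each target $t$ attach $d_t$ cliques, each consisting of $t$ and $\omega$ new
nodes. Their union is the \emph{trap} of $t$. This defines $G$, which is
connected and has at most $N+1+3N^2\omega\le4N^2\omega$ nodes. Let $Q$ be the
set of sources. We say that $v\in V(H)$ \emph{owns} itself, the midpoints of
its paths to $z$, and its trap if it has one.

\emph{Claim 1.} Let $X$ be $b$-blocking and $C=X\cup\{z\}$. Divide the walk
without restarts into \emph{stays}. A stay at $v\in V(H)$ lasts until the walk
reaches $z$ or another vertex of $H$. It ends at $z$ with probability
$\Lambda/(\Lambda+1)$ if $v$ is a toll, and $1/2$ otherwise.

If $v$ is not a target, each departure from $v$ ends the stay with probability
at least $1/2$, and takes at most two steps to end it or return. So the stay
has expected length at most $4$. At a target, each departure ends the stay with
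probability $2/(\omega+3)$ and takes at most $\omega+1$ steps in expectation.
So the stay has expected length at most $(\omega+3)(\omega+1)/2\le2\omega^2$.

From any vertex, the expected number of stays before reaching $z$ is at most
two. To reach a target before $C$, the walk must complete $b$ stays at tolls
without going to $z$. This has probability at most
$\Lambda^{-b}\le\omega^{-2}$. Therefore
\[
\E\tau_C\le2\cdot4+\omega^{-2}\cdot2\cdot2\omega^2=12 .
\]
As $\alpha\le1/25$, Proposition~\ref{prop:renewal}(iii) gives $\ac(C)\le24$.

\emph{Claim 2.} Let $X$ be the set of owners of the nodes in
$C\setminus\{z\}$. Then $|X|\le k_1$, so $X$ is leaky. Consider an edge of $H$
leaving a non-target $v$. The walk on $H$ takes it with probability $1/d_v$.
The walk on $G$ takes it in its next step, without restarting, with probability
at least $\theta/(3d_v)\ge1/(4d_v)$, or at least $1/(4\Lambda d_v)$ if $v$ is a
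toll. Hence, with probability at least $\gamma4^{-\ell}\Lambda^{-a}$, it
reaches a target $t\notin X$ before absorption and before the first restart.
The trap of $t$ contains no node of $C$.

Let $y$ be the expected number of steps from $t$ until the walk restarts or
leaves the trap. Let $y'$ be the same quantity for any other node of the trap.
Then
\[
y=1+\frac{\theta\omega}{\omega+3}\,y',\qquad
y'=1+\theta\Bigl(1-\frac1\omega\Bigr)y'+\frac\theta\omega\,y .
\]
The first equation gives $y\ge\theta(1-3/\omega)y'$. The second then gives
$y'\ge1+\theta^2(1-3/\omega^2)y'\ge1+(1-5/\omega^2)y'$. Thus
$y'\ge\omega^2/5$, and the first equation yields $y\ge\omega^2/20$. We
conclude that
\[
\ac(C)\ge g(C)\ge\gamma4^{-\ell}\Lambda^{-a}\omega^2/20,
\]
and the claim follows from $\Lambda\le2\omega^{2/b}$.
\end{IEEEproof}

\subsection{Hard toll networks}

The first family is elementary and has $a/b=1/2$.

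\begin{proposition}
\label{prop:vc}
Given a toll network on $N$ vertices and an integer $k_0$, it is \NP-hard to
distinguish these cases:
(yes)~some set of size at most $k_0$ is $2$-blocking;
(no)~all sets of size at most $k_0+1$ are $(1,4,N^{-5})$-leaky.
\end{proposition}
\begin{IEEEproof}
Start from an instance of \textsc{VertexCover}~\cite{gj}. Subdividing every
edge twice raises the cover number by exactly the number of edges, and gives a
graph with an explicit partition into independent sets $V_1,V_2,V_3$. After
taking two disjoint copies, it is \NP-hard to distinguish cover number at most
$k_0$ from cover number at least $k_0+2$.

Add four groups of $k_0+2$ vertices each: sources $S$, targets $T$, and tolls
$F_1$ and $F_2$. Add all edges between consecutive sets in the sequence
$V_1,S,F_1,V_2,F_2,T,V_3$. Once a vertex cover is deleted, only the added edges
remain, so every path from $S$ to $T$ meets both $F_1$ and $F_2$.

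In the no case, a set of at most $k_0+1$ vertices misses both ends of some
original edge, and a vertex of each new group. So it misses a path of type
$SV_1V_3T$, $SV_1V_2F_2T$ or $SF_1V_2V_3T$. The walk follows this path with
probability at least $N^{-5}$.
\end{IEEEproof}

For the second family we need $a/b$ close to zero and $\gamma$ independent
of~$N$. We start from a problem on directed graphs.

\begin{proposition}
\label{prop:digraph}
Assume the UGC. Fix an integer $r\ge6400$ and let $\kappa=1/(10\sqrt r)$. Given
a directed multigraph $(U,A)$, it is \NP-hard to distinguish these cases:
\begin{itemize}
\item[(yes)] for some $\lev:U\to\{0,\dots,r-1\}$, all but at most $3|A|/r$ arcs
$(v,w)$ satisfy $\lev(w)=\lev(v)+1$;
\item[(no)] for every $o:U\to\mathbb{R}$, at least $\kappa|A|$ arcs $(v,w)$
satisfy $o(w)\le o(v)$.
\end{itemize}
\end{proposition}

The proof is in the Appendix.

\begin{proposition}
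\label{prop:robust}
Assume the UGC. For every $\epsilon>0$ and integer $\beta\ge1$ there are
constants $a$, $b\ge2$, $\ell$ and $\gamma>0$, with $a/b\le\epsilon$, for which
the following holds. Given a toll network and an integer $k_0$, it is \NP-hard
to distinguish these cases:
(yes)~some set of size at most $k_0$ is $b$-blocking;
(no)~all sets of size at most $\beta(k_0+1)$ are $(a,\ell,\gamma)$-leaky.
\end{proposition}
\begin{IEEEproof}
With $\kappa=1/(10\sqrt r)$, put $b=r$, $a=\lceil28\beta/\kappa\rceil$ and
$L=2r$. Choose $r\ge6400$ so large that $a/b\le\epsilon$. Take $(U,A)$ from
Proposition~\ref{prop:digraph} and discard isolated vertices. Let $\Delta_v$ be
the in-degree plus the out-degree of $v$, and set $k_0=6|A|$.

The network has $K=14\beta|A|$ \emph{sheets}. Sheet $i$ contains, for each
$v\in U$:
\begin{itemize}
\item vertices $(j,v,i)$ for $0\le j\le L$, of which $(L,v,i)$ is a target;
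\item for each $j<L$, a set of $\Delta_v$ tolls, each adjacent to $(j,v,i)$ and
$(j+1,v,i)$;
\item $\Delta_v$ sources, each adjacent only to $(0,v,i)$.
\end{itemize}
In addition, for each $j<L$ and each arc $e=(v,w)$ there is one \emph{gate}
$(j,e)$. It belongs to no sheet, and is adjacent to $(j,v,i)$ and $(j+1,w,i)$
for all $i$. The degree of $(j,v,i)$ is at most $3\Delta_v$.

\emph{Yes case.} Delete the gates of all arcs with $\lev(w)\ne\lev(v)+1$. There
are at most $L\cdot3|A|/r=k_0$ of them. Give $(j,v,i)$ the potential
$j-\lev(v)$. All neighbors of a remaining gate have the same potential, and
the potentials of the two neighbors of a toll differ by one. The potential is at most $0$ when
$j=0$ and exceeds $r$ when $j=L$. So the deleted set is $r$-blocking.

\emph{No case.} Let $|X|\le\beta(k_0+1)\le7\beta|A|=K/2$. At least half of the
sheets are \emph{clean}, meaning disjoint from $X$. For a clean sheet $i$, let
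$h^s_j(v)$ be the probability that the walk from $(j,v,i)$ reaches a target in
exactly $2(L-j)$ steps, using only clean sheets, gates outside $X$, and at most
$s$ tolls. By symmetry this does not depend on $i$. For $s\ge0$ we have
$h^s_L(v)=1$. For $j<L$, the first two steps give
\begin{align}
h^{s+1}_j(v)&\ge\tfrac16\,h^{s}_{j+1}(v),\label{eq:toll}\\
h^s_j(v)&\ge\frac1{12\Delta_v}
\sum_{e=(v,w):\ (j,e)\notin X}h^s_{j+1}(w).\label{eq:gate}
\end{align}

Let $c=\kappa/96$, and call $(j,v)$ \emph{$s$-weak} if $h^s_j(v)<c^{L-j}$. Let
$o_s(v)$ be the largest $j$ for which $(j,v)$ is $s$-weak, or $-1$ if there is
none. No pair $(L,v)$ is weak. By~\eqref{eq:toll}, if $(j,v)$ is $(s+1)$-weak,
then $(j+1,v)$ is $s$-weak. Let $Z$ be the set of $v$ for which $(0,v)$ is
$a$-weak. Then
\begin{equation}
L>o_0(v)>o_1(v)>\dots>o_a(v)\ge0\quad\text{for }v\in Z.
\label{eq:distinct}
\end{equation}

We claim that $\sum_{v\notin Z}\Delta_v\ge\kappa|A|/2$. Suppose not, and fix
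$s\in\{0,\dots,a\}$. Applying the no case of Proposition~\ref{prop:digraph} to
$o_s$, we find at least $\kappa|A|/2$ arcs $e=(v,w)$ with $v\in Z$ and
$o_s(w)\le o_s(v)$. For such an arc and $j=o_s(v)$, the pair $(j,v)$ is
$s$-weak and $(j+1,w)$ is not. By~\eqref{eq:gate}, at most $12c\Delta_v$ of
these arcs with tail $v$ have $(j,e)\notin X$. These exceptions number at most
$24c|A|=\kappa|A|/4$ in total.

So $X$ contains at least $\kappa|A|/4$ gates of the form $(o_s(v),e)$, where
$v\in Z$ is the tail of $e$. By~\eqref{eq:distinct}, different values of $s$
give different gates. Hence $|X|\ge(a+1)\kappa|A|/4>7\beta|A|$, a
contradiction. This proves the claim.

Since $\sum_v\Delta_v=2|A|$, with probability at least $\kappa/8$ a uniform
source is attached to a vertex $(0,v,i)$ with $i$ clean and $v\notin Z$. For
such $v$ we have $h^a_0(v)\ge c^L$. Thus $X$ is
$(a,\,2L+1,\,\kappa c^L/8)$-leaky.
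\end{IEEEproof}

\subsection{Hardness of approximation}

\begin{theorem}
\label{thm:hard}
Fix $\epsilon\in(0,1)$ and an integer $\beta\ge1$. Even with $D=V$ and $\s$
uniform on $Q$, it is \NP-hard to approximate \krwc\ within the following
factors:
\begin{itemize}
\item[(a)] $n^{1-\epsilon}$, for $\alpha=0$;
\item[(b)] assuming the UGC, $n^{2-\epsilon}$, and hence $m^{1-\epsilon}$, for
$\alpha=0$;
\item[(c)] assuming the UGC, $(1/\alpha)^{1-\epsilon}$, for every fixed
$\alpha\in(0,\alpha_0]$, where $\alpha_0=\alpha_0(\epsilon,\beta)>0$.
\end{itemize}
Parts (b) and (c) hold even if the algorithm may return $\beta k$ nodes and is
compared with the best $k$ nodes.
\end{theorem}
\begin{IEEEproof}
We apply Proposition~\ref{prop:main} and set $k=k_0+1$. The ratio between its
two bounds is
\[
\mathrm{gap}=\frac{\gamma\,\omega^{2-2a/b}}{480\cdot4^\ell\,2^a}.
\]
We may assume that $N$ exceeds any given constant.

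For (a), use Proposition~\ref{prop:vc} with $k_1=k$ and $\omega=N^t$. Then
$\mathrm{gap}=\Omega(N^{t-5})$ and $n\le4N^{t+2}$. For a large constant $t$,
the gap exceeds $n^{1-\epsilon}$.

For (b) and (c), use Proposition~\ref{prop:robust} with $a/b\le\epsilon/4$ and
$k_1=\beta k$. Then $\mathrm{gap}\ge c'\omega^{2-\epsilon/2}$, where $c'>0$
depends only on $\epsilon$ and $\beta$. For (b), take $\omega=N^t$ with $t$ a
large constant. The gap then exceeds $n^{2-\epsilon}\ge m^{1-\epsilon}$. For
(c), take $\omega=\lfloor\alpha^{-1/2}\rfloor$. When $\alpha$ is small enough
in terms of $c'$ and $\epsilon$, we have $\omega\ge5$ and the gap exceeds
$(1/\alpha)^{1-\epsilon}$.
\end{IEEEproof}

\section{Algorithms}
\label{sec:alg}

In this section $Q$, $D$ and $\s$ are arbitrary. Let $O$ be an optimal set, and
let $Y$ be the random set of nodes that an unabsorbed walk visits before its
first restart. Then $p(C)=\Pr[Y\cap C\ne\emptyset]$. In particular, $p$ is
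monotone and submodular, with $p(\emptyset)=0$.

\subsection{Matching the lower bounds}

The exponents in Theorem~\ref{thm:hard}(b) and (c) are attained by returning
the best of three sets:
\begin{itemize}
\item $C_1$, the output of the greedy algorithm of~\cite{mmg};
\item $C_2$, the $k$ candidates of largest starting probability;
\item $C_3$, a $c_0$-approximate solution, for a constant $c_0$~\cite{arya}, of
the metric $k$-median problem with facilities $D$ and cost
$\mathrm{med}(C)=\sum_q\s(q)\,\mathrm{dist}(q,C)$.
\end{itemize}

\begin{theorem}
\label{thm:alg}
The best of $C_1,C_2,C_3$ is an
$\mathcal{O}(\min\{m,1/\alpha\})$-approximation for \krwc.
\end{theorem}
\begin{IEEEproof}
First let $\alpha>0$. By Proposition~\ref{prop:renewal}(i), greedily minimizing
$\ac$ is the same as greedily maximizing $p$. Hence
$p(C_1)\ge(1-1/e)p(O)\ge p(O)/2$ by~\cite{nwf}, which gives
\begin{equation}
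\ac(C_1)\le2\,\OPT+1/\alpha.\label{eq:greedy}
\end{equation}
If $\OPT\ge1/2$, this is at most $4\,\OPT/\alpha$. Otherwise, note that
$\OPT\ge1-\s(O)$. So $p(C_2)\ge\s(C_2)\ge1-\OPT>1/2$, and
$\ac(C_2)\le2\,\OPT/\alpha$. The ratio is therefore at most $4/\alpha$.

It remains to prove a ratio of $\mathcal{O}(m)$ for $0\le\alpha\le1/m$. For
$d\le m$ we have $\sum_{t<d}\theta^t\ge\sum_{t<d}(1-\alpha t)\ge d/2$. Hence
$\OPT\ge g(O)\ge\mathrm{med}(O)/2$. The expected hitting time between adjacent
nodes is at most $2m$~\cite{chandra}, so
\[
\E\tau_{C_3}\le2m\cdot\mathrm{med}(C_3)\le M:=4c_0m\,\OPT .
\]
If $\alpha M\le1/2$, then $\ac(C_3)\le2M$ by
Proposition~\ref{prop:renewal}(iii). Otherwise $1/\alpha<2M$,
and~\eqref{eq:greedy} gives $\ac(C_1)\le2\,\OPT+2M$.
\end{IEEEproof}

\subsection{Beyond $1-1/e$ for the gain}

Rounding a fractional coverage solution retains only about $1-1/e$ of its value when
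a typical set $Y$ collects one unit of fractional mass in many small pieces.
With restarts, such a long walk is often cut short, and the shorter walks lose
less. The next inequality makes this precise. Its proof is in the Appendix.

\begin{proposition}
\label{prop:ineq}
Let $\rho=1-1/e+0.07\sqrt\alpha$. Let $x_1,\dots,x_\ell\in[0,1]$ and
$\bar x_i=\min\{1,x_1+\dots+x_i\}$, with $\bar x_0=0$. If
$w_1,\dots,w_\ell\ge0$ satisfy $w_{i+1}\le\theta w_i$, then
\[
\sum_iw_i\,x_i\prod_{j<i}(1-x_j)\ \ge\ \rho\sum_iw_i(\bar x_i-\bar x_{i-1}).
\]
\end{proposition}

\begin{theorem}
\label{thm:gain}
For every fixed $\alpha\in(0,1)$, a randomized polynomial-time algorithm
returns, with probability at least $1-2^{-n}$, a set $C$ of $k$ candidates with
\[
\acg(C)\ge\Bigl(1-\frac1e+\frac{\sqrt\alpha}{15}\Bigr)\acg(O).
\]
\end{theorem}
\begin{IEEEproof}
Let $\epsilon=\sqrt\alpha/1500$. If $k<1/\epsilon$, try all sets. Otherwise,
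let $v$ be the best single candidate, $p_1=p(\{v\})$ and $D'=D\setminus\{v\}$.
For $C'\subseteq D'$ define
\[
f(C')=p(C'\cup\{v\})-p_1=\Pr[v\notin Y,\ Y\cap C'\ne\emptyset].
\]
Let $f^*$ be the maximum of $f$ over sets of at most $k-1$ nodes. We have
$f(O\setminus\{v\})\ge p(O)-p_1\ge0$. Dropping a random element of $O$ shows
that $f^*\ge(1-1/k)(p(O)-p_1)$.

\emph{Relaxation.} Let $\mathcal{A}$ be the event that $v\notin Y$ and
$Y\cap D'\ne\emptyset$. If $\Pr[\mathcal{A}]=0$, every set of $k$ candidates
containing $v$ is optimal. Otherwise, a union bound gives
$f^*\ge\Pr[\mathcal{A}]/n$. For $x\in[0,1]^{D'}$, extended by zero to $V$, put
\begin{align*}
\Phi(x)&=\E\Bigl[1-\prod_{u\in Y}(1-x_u)\Bigm|\mathcal{A}\Bigr],\\
\Psi(x)&=\E\Bigl[\min\Bigl\{1,\sum_{u\in Y}x_u\Bigr\}\Bigm|\mathcal{A}\Bigr].
\end{align*}
On indicator vectors, both functions equal $f/\Pr[\mathcal{A}]$.

We claim that $\Phi\ge\rho\Psi$. Fix the trajectory of the walk without
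restarts. Suppose that it first visits $v$ at time $t^*$, and that before this
it discovers the nodes $u_1,\dots,u_\ell$ at times $t_1<\dots<t_\ell$. If
$v\notin Y$, then $Y$ is a prefix of this list. Over the choice of $\Gamma$,
\[
w_i:=\Pr[u_i\in Y,\ v\notin Y]=\theta^{t_i}-\theta^{t^*},
\]
so $w_{i+1}\le\theta w_i$. Telescope the two integrands along the prefix. Their
expectations on the event $v\notin Y$ are then the two sums in
Proposition~\ref{prop:ineq}, with $x_i=x_{u_i}$. Both integrands vanish when
$Y\cap D'=\emptyset$. Averaging over trajectories and dividing by
$\Pr[\mathcal{A}]$ proves the claim.

\emph{Sampling.} We can sample $Y$ conditioned on $\mathcal{A}$ one new node at
a time. Given the nodes seen so far and the latest one, the next event is a
restart or the discovery of a new node. The probability of each outcome, and of
$\mathcal{A}$ given that outcome, is obtained from absorption probabilities by
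solving linear systems. Bayes' rule gives the conditional law, and there are at
most $n+1$ rounds.

Let $\hat\Phi$ and $\hat\Psi$ be the averages over independent samples, and let
$\delta=\epsilon/n$. Both integrands lie in $[0,1]$ and are $1$-Lipschitz in
the $\ell_1$-norm. Apply Hoeffding's inequality on a grid of mesh at most
$\delta/(3n)$. With polynomially many samples, $|\hat\Phi-\Phi|\le\delta$ and
$|\hat\Psi-\Psi|\le\delta$ hold everywhere with probability at least $1-2^{-n}$.

\emph{Rounding.} Maximize $\hat\Psi(x)$ subject to $\sum_ux_u\le k-1$. This is
a linear program; let $\hat x$ be its solution. The function $\hat\Phi$ is
monotone, and convex along every direction $\mathbf{e}_u-\mathbf{e}_{u'}$. So
pipage rounding~\cite{as} gives a set $C'$ of at most $k-1$ nodes with
$\hat\Phi(\mathbf{1}_{C'})\ge\hat\Phi(\hat x)$. Then
\[
\Phi(\mathbf{1}_{C'})\ge\Phi(\hat x)-2\delta\ge\rho\Psi(\hat x)-2\delta
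\ge\frac{\rho f^*}{\Pr[\mathcal{A}]}-4\delta .
\]
Hence $f(C')\ge(\rho-4\epsilon)f^*\ge(\rho-5\epsilon)(p(O)-p_1)$. We return
$C=C'\cup\{v\}$, padded to $k$ candidates.

By Proposition~\ref{prop:renewal}(i), $\acg(C)=(1/p_1-1/p(C))/\alpha$. This is
an increasing concave function of $p(C)-p_1$ that vanishes at zero. Therefore
$\acg(C)\ge(\rho-5\epsilon)\,\acg(O)$, and
$\rho-5\epsilon=1-1/e+\sqrt\alpha/15$.
\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}

We have strengthened the \NP-hardness of \krwc\ to polynomial
inapproximability. Under the UGC, the best achievable ratio has exponent
exactly two in $n$, one in $m$, and one in $1/\alpha$ as $\alpha\to0$. For the
gain, every fixed positive restart probability allows a guarantee above
$1-1/e$.

Our hard instances use a proper subset of the nodes as queries, so they do not
settle the special case $Q=V$. The threshold $\alpha_0$ in
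Theorem~\ref{thm:hard}(c) is far below the restart probabilities used in
practice. We have not optimized the constant or the running time in
Theorem~\ref{thm:gain}.

\begin{thebibliography}{99}
\bibitem{as} A.~Ageev and M.~Sviridenko. Pipage rounding: A new method of
constructing algorithms with proven performance guarantee.
\emph{J. Comb. Optim.}, 8, 2004.
\bibitem{angriman} E.~Angriman, R.~Becker, G.~D'Angelo, H.~Gilbert,
A.~van~der Grinten, and H.~Meyerhenke. Group-harmonic and group-closeness
maximization -- approximation and engineering. arXiv:2010.15435.
\bibitem{arya} V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and
V.~Pandit. Local search heuristics for $k$-median and facility location
problems. \emph{SIAM J. Comput.}, 33, 2004.
\bibitem{chandra} A.~Chandra, P.~Raghavan, W.~Ruzzo, R.~Smolensky, and
P.~Tiwari. The electrical resistance of a graph captures its commute and cover
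times. \emph{Comput. Complexity}, 6, 1996.
\bibitem{clark} A.~Clark, B.~Alomair, L.~Bushnell, and R.~Poovendran. On the
structure and computation of random walk times in finite graphs.
arXiv:1709.01633.
\bibitem{gj} M.~Garey and D.~Johnson. \emph{Computers and Intractability}.
Freeman, 1979.
\bibitem{gl} V.~Guruswami and E.~Lee. Simple proof of hardness of feedback
vertex set. \emph{Theory Comput.}, 12, 2016.
\bibitem{gmr} V.~Guruswami, R.~Manokaran, and P.~Raghavendra. Beating the
random ordering is hard: Inapproximability of maximum acyclic subgraph. In
\emph{FOCS}, 2008.
\bibitem{hunt} F.~Y. Hunt. Finding optimal sinks for random walkers in a
network. arXiv:1704.02365.
\bibitem{jg} M.~P. Johnson and A.~Gutfraind. Evader interdiction and collateral
damage. arXiv:1108.0894.
\bibitem{khachiyan} L.~Khachiyan, E.~Boros, K.~Borys, K.~Elbassioni,
V.~Gurvich, G.~Rudolf, and J.~Zhao. On short paths interdiction problems: Total
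and node-wise limited interdiction. \emph{Theory Comput. Syst.}, 43, 2008.
\bibitem{khot} S.~Khot. On the power of unique 2-prover 1-round games. In
\emph{STOC}, 2002.
\bibitem{kr} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to
within $2-\epsilon$. \emph{J. Comput. Syst. Sci.}, 74, 2008.
\bibitem{lee} E.~Lee. Improved hardness for cut, interdiction, and firefighter
problems. arXiv:1607.05133; also in \emph{ICALP}, 2017.
\bibitem{li} R.-H. Li, J.~X. Yu, X.~Huang, and H.~Cheng. Random-walk domination
in large graphs. In \emph{ICDE}, 2014.
\bibitem{mmg} C.~Mavroforakis, M.~Mathioudakis, and A.~Gionis. Absorbing
random-walk centrality: Theory and algorithms. In \emph{ICDM}, 2015.
arXiv:1509.02533.
\bibitem{mossel} E.~Mossel. Gaussian bounds for noise correlation of functions.
\emph{Geom. Funct. Anal.}, 19, 2010.
\bibitem{nwf} G.~Nemhauser, L.~Wolsey, and M.~Fisher. An analysis of
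approximations for maximizing submodular set functions---I.
\emph{Math. Program.}, 14, 1978.
\bibitem{ugt} OpenAI. The Unique Games Theorem. Preprint, September 2026.
\url{github.com/openai/math}.
\bibitem{svensson} O.~Svensson. Hardness of vertex deletion and project
scheduling. \emph{Theory Comput.}, 9, 2013.
\bibitem{xia} H.~Xia, W.~Xu, Z.~Zhang, and Z.~Zhang. Means of hitting times for
random walks on graphs: Connections, computation, and optimization.
arXiv:2412.11160.
\end{thebibliography}

\appendix

\subsection{Proposition~\ref{prop:digraph}}

Give $\mathbb{Z}_r^R$ the uniform measure. For a real function $f$ on it, with
Efron--Stein decomposition $f=\sum_Jf_J$, let
\[
\Inf^{\le d}_i(f)=\sum_{J\ni i,\ |J|\le d}\|f_J\|_2^2 .
\]
This is the squared norm of an orthogonal projection of $f$, so it is convex
in $f$. Also, $\sum_i\Inf_i^{\le d}(f)\le d\|f\|_2^2$.

A \emph{shifted pair} $(x,y)$ is drawn as follows. The point $x$ is uniform in
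$\mathbb{Z}_r^R$. Independently for each $i$, we set $y_i=x_i+1$ with
probability $1-1/r$, and draw $y_i$ uniformly otherwise. In each coordinate the
maximal correlation is $1-1/r$, and every pair of values has probability at
least $1/r^2$. We use the following case of Mossel's theorem.

\begin{lemma}[{\cite{mossel}; see \cite[Theorem 2.1]{lee}}]
\label{lem:mossel}
For every $r\ge2$ there are $d$ and $\eta\in(0,1)$, independent of $R$, such
that the following holds. If $f,f':\mathbb{Z}_r^R\to[0,1]$ satisfy
$\min\{\Inf^{\le d}_i(f),\Inf^{\le d}_i(f')\}\le\eta$ for all $i$, then
\[
\E[f(x)f'(y)]\ge\Pr[\xi\le t,\ \xi'\ge t']-1/r .
\]
Here $\xi,\xi'$ are standard Gaussians with correlation $1-1/r$, and $t,t'$ are
given by $\Pr[\xi\le t]=\E f$ and $\Pr[\xi'\ge t']=\E f'$.
\end{lemma}

The Gaussian probability is monotone and $1$-Lipschitz in each of the two
means. When both are $1/2$, it equals $\arccos(1-1/r)/(2\pi)\ge0.225/\sqrt r$.
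So, under the hypothesis of the lemma, if $\E f\ge1/2$, $\E f'\ge1/2-1/r$ and
$r\ge6400$, then
\begin{equation}
\E[f(x)f'(y)]\ge0.225/\sqrt r-2/r\ge2\kappa.\label{eq:gauss}
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:digraph}]
Take a left-regular unique game with
$\zeta<\min\{1/(2r),\,\eta^3/(288d)\}$. Let $W$ be its right side and
$U=W\times\mathbb{Z}_r^R$. Write $(x\circ\pi)_i=x_{\pi(i)}$.

To draw an arc, choose a uniform left vertex $u$, two independent uniform edges
$(u,v)$ and $(u,w)$ with permutations $\pi$ and $\pi'$, and a shifted pair
$(x,y)$. The arc goes from $(v,x\circ\pi)$ to $(w,y\circ\pi')$. These
probabilities have a common denominator of polynomial size, so we represent
them by a multiset $A$ of arcs. Loops are allowed.

\emph{Yes case.} Let $\sigma$ satisfy a fraction $1-\zeta$ of the edges, and
put $\lev(v,x)=x_{\sigma(v)}\in\{0,\dots,r-1\}$. The level rises by exactly one
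unless one of the two edges is unsatisfied, coordinate $\sigma(u)$ is redrawn,
or $x_{\sigma(u)}=r-1$. These events have total probability at most
$2\zeta+2/r\le3/r$.

\emph{No case.} Fix $o:U\to\mathbb{R}$. Breaking ties can only shrink the set
of arcs to be counted, so assume that $o$ is injective. Let $f_{v,t}(x)$ be the
indicator of $o(v,x)>t$. For each left vertex $u$, choose a threshold $t_u$
such that
\[
F_u(x)=\E_{(v,\pi)}\,f_{v,t_u}(x\circ\pi)
\]
has mean in $[\frac12,\frac12+\frac1r]$, where the expectation is over the
edges at $u$. This is possible because $(v,x\circ\pi)$ takes each value with
probability at most $1/r$. Given $u$, the probability that $o$ exceeds $t_u$ at
the tail of the arc but not at its head is $\E[F_u(x)(1-F_u(y))]$.

Call $u$ \emph{influential} if $\Inf^{\le d}_{i_u}(F_u)>\eta$ for some $i_u$.
For every other $u$, the probability above is at least $2\kappa$
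by~\eqref{eq:gauss}. So it suffices to show that fewer than half of the left
vertices are influential.

Let $I_v$ be the set of $i$ such that $\Inf^{\le d}_i(f_{v,t})>\eta/2$ for some
$t$. To bound $|I_v|$, group the thresholds into at most $9/\eta$ classes, in
each of which $\E f_{v,t}$ varies by at most $\eta/8$. Pick a representative of
each class. The indicators are nested, so each is within $L_2$-distance
$\sqrt{\eta/8}$ of its representative. Hence each $i\in I_v$ has degree-$d$
influence more than $(\sqrt{\eta/2}-\sqrt{\eta/8})^2=\eta/8$ on some
representative. It follows that $|I_v|\le(9/\eta)(8d/\eta)=72d/\eta^2$.

If $u$ is influential, convexity shows that $\pi^{-1}(i_u)\in I_v$ for at least
a fraction $\eta/2$ of the edges at $u$. Label each influential $u$ by $i_u$,
and each $v$ by a uniform element of $I_v$. Choose all remaining labels
arbitrarily. If at least half of the left vertices were influential, this would
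satisfy an expected fraction at least
$\frac12\cdot\frac\eta2\cdot\frac{\eta^2}{72d}>\zeta$ of the edges, a
contradiction.
\end{IEEEproof}

\subsection{Proposition~\ref{prop:ineq}}

\begin{IEEEproof}
Replacing each $x_i$ by $\bar x_i-\bar x_{i-1}$ preserves the right side and
increases no term on the left. After appending a term of weight zero, we may
assume that $\sum_ix_i=1$. Let $y_i=\prod_{j<i}(1-x_j)$ and
\[
B_i=\sum_{j\le i}x_j(y_j-\rho)=1-y_{i+1}-\rho\bar x_i .
\]
With $w_{\ell+1}=0$, summation by parts shows that the left side minus the
right side is $\sum_i(w_i-w_{i+1})B_i$.

Since $y_i$ is nonincreasing, the sequence $B_0=0,B_1,\dots,B_\ell$ is first
nondecreasing and then nonincreasing. If it is never negative, we are done.
Otherwise, let $t$ be the first index with $B_t<0$. For $i\ge t$ we have
$B_\ell\le B_i<0$. For $i<t$ we have $w_i-w_{i+1}\ge\alpha w_i\ge\alpha w_t$.
So the difference is at least $w_t(\alpha\sum_i(B_i)_++B_\ell)$, where
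$(\cdot)_+$ denotes the positive part. It remains to prove that
\begin{equation}
\alpha\sum_i(B_i)_++B_\ell\ge0.\label{eq:goal}
\end{equation}
Put $\mu=0.07\sqrt\alpha$, $\lambda=1-4\mu\ge0.72$ and $q=\sum_ix_i^2$.

\emph{The last term.} By Jensen's inequality, $\sum_ix_i^{j+1}\ge q^j$ for
$j\ge1$. Hence
\[
-\ln y_{\ell+1}\ge1+\sum_{j\ge1}\frac{q^j}{j+1}
\ge1+\sum_{j\ge1}\frac{q^j}{j2^j}=1-\ln\Bigl(1-\frac q2\Bigr).
\]
Thus $y_{\ell+1}\le(1-q/2)/e$, which also holds when $y_{\ell+1}=0$. This gives
\begin{equation}
B_\ell\ge\frac q{2e}-\mu.\label{eq:last}
\end{equation}

\emph{The positive terms.} The function $(1-e^{-u})/u=\int_0^1e^{-us}\,ds$ is
convex. At $u=1$ it has value $1-1/e$ and slope $-(1-2/e)<-1/4$. Since
$y_{i+1}\le e^{-\bar x_i}$, its tangent line gives
$B_i\ge\bar x_i(\lambda-\bar x_i)/4$.

Draw two independent uniform points of $(0,\lambda]$, and let $I,I'$ be the
indices of the intervals $(\bar x_{i-1},\bar x_i]$ that contain them. Then
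$|I-I'|$ counts the indices $i$ for which $\bar x_i$ separates the two points.
So
\[
\E|I-I'|=\frac2{\lambda^2}\sum_i\bar x_i(\lambda-\bar x_i)_+
\le\frac8{\lambda^2}\sum_i(B_i)_+ .
\]
Let $q'=\Pr[I=I']\le q/\lambda^2$. By Cauchy--Schwarz, $I-I'$ takes each value
with probability at most $q'$. Add to it an independent uniform variable on
$[-\frac12,\frac12]$. The sum has density at most $q'$, so its mean absolute
value is at least $1/(4q')$. That mean equals $\E|I-I'|+q'/4$. Therefore
\begin{equation}
\sum_i(B_i)_+\ge\frac{\lambda^2}{32}\Bigl(\frac1{q'}-q'\Bigr)
\ge\frac1{32}\Bigl(\frac{\lambda^4}q-q\Bigr).\label{eq:pos}
\end{equation}

By~\eqref{eq:last}, \eqref{eq:pos}, $\alpha\le1$ and the AM--GM inequality, the
left side of~\eqref{eq:goal} is at least
\[
\frac{\alpha\lambda^4}{32q}+\Bigl(\frac1{2e}-\frac1{32}\Bigr)q-\mu
\ \ge\ 0.138\,\lambda^2\sqrt\alpha-\mu .
\]
This is nonnegative because $0.138\cdot0.72^2>0.07$.
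\end{IEEEproof}

\end{document}
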